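# Thresholds and Outcomes of Agreement and Disagreement Cascades under Attention Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of decision-makers should ignore weak inputs and commit in response to strong ones. For opinion dynamics with attention feedback, Bizyaeva, Sorochkin, Franci and Leonard attribute this threshold to a local saddle-node bifurcation. Their theorem concerns undirected networks near criticality and rests on a sign condition and a conjectured eigenvector approximation. We remove both and prove global results. For structurally balanced directed networks that can hold a decision without input, and for sign-compatible inputs, every finite commitment threshold is a saddle-node point, with no small parameter required. For near-critical basal attention and a small attention threshold, we locate the saddle-node by an asymptotically exact formula in each input direction not orthogonal to the centrality vector. This covers balanced networks and undirected networks with a simple leading eigenvalue. In the same regime, small inputs above the threshold drive such a network from rest to a strongly opinionated state if it is balanced, or if it is undirected and its attention is slow or has a narrow range. The nonzero entries of the leading eigenvector give the final signs in the balanced and narrow-range cases. A twelve-agent example shows that they need not do so otherwise.

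## I. Introduction

A team that decides on the basis of scattered sensor readings needs a predictable trigger. Its designer must know how much input starts a collective decision, whether the decision is then completed, and which option each agent takes.

We study these questions in the nonlinear opinion model with attention feedback of [2], whose cascades were linked to agreement and disagreement centrality in [3]. The closest result to ours is the saddle-node theorem of Bizyaeva, Sorochkin, Franci and Leonard [1, Theorem V.3]. It states that two equilibria merge when the projection of the input on the centrality vector reaches some value $p$. It assumes an undirected graph, near-critical basal attention, a small attention threshold, and an inequality at the unknown bifurcation point. Its proof takes the leading eigenvalue to be simple and conjectures an approximation of the Jacobian's eigenvectors. It does not determine $p$ or the subsequent trajectory. The final sign pattern and the dependence of $p$ on the attention threshold are left there as future work.

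Later work treats related models. State-dependent and modulatory attention are studied in [4], [5]. Closed-form single-agent thresholds for a piecewise-smooth cooperative network appear in [6]. Hysteresis and homogeneous saddle-node branches of threshold networks are analyzed in [7], [8]. To our knowledge, none of these settles the questions above for the model of [1].

We prove three main results, for strongly connected graphs, $\tanh$ saturation, an integer Hill exponent, and constant inputs applied at rest.

1. **No small parameters** (Theorem IV.3). Let the network be balanced, possibly directed, and able to hold a nonzero state without input. For sign-compatible inputs, commitment occurs exactly above a threshold. If that threshold is finite, as it is when every agent receives input, it is a saddle-node point.
2. **An explicit threshold** (Theorem V.2). In the parameter regime of [1], a nondegenerate saddle-node exists in each direction not orthogonal to the centrality vector, and we compute $p$ with vanishing relative error. We need a simple real leading eigenvalue and two eigenvector inequalities, which hold automatically for undirected and balanced networks.
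3. **The cascade itself** (Theorem VI.3). In that regime, small inputs above $p$ produce opinions whose norm does not shrink with the input. We prove this for balanced networks, and for undirected networks with a simple leading eigenvalue and slow or narrow-range attention.

Two examples mark the limits of centrality. An input nearly orthogonal to the centrality vector can select the option opposite to its projection, and the leading eigenvector can mispredict the final signs.

Section II defines the model and Section III recalls two tools. Sections IV, V and VI prove the three results in turn.

## II. Opinion Dynamics Model

Consider $N\ge2$ agents on a strongly connected graph whose adjacency matrix $A$ has real weights and zero diagonal. Agent $i$ has opinion $x_i$, attention $u_i$ and input $b_i$. Functions and powers of vectors act entrywise, $\odot$ is the entrywise product, and $x\gg0$ means that all entries are positive. The model of [1] is

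$$\dot x=-dx+u\odot\tanh(Mx)+b,\qquad \tau_u\dot u=-u+S_u(Bx^2),\tag{1}$$

where $M=\alpha I+\gamma A$, $B=I+A\odot A$, and

$$S_u(r)=\underline u+(\bar u-\underline u)H(r/y_{th}),\qquad H(t)=\frac{t^n}{1+t^n}.$$

Here $d,\tau_u,y_{th}>0$, $\alpha\ge0$, $\gamma\ne0$, and $n$ is a positive integer.

**Assumption.** $M$ has a simple real eigenvalue $\mu>0$ that exceeds the real part of every other eigenvalue. Its right and left eigenvectors, normalized by $\|v\|=1$ and $\langle w,v\rangle=1$, satisfy

$$k_1:=\sum_iw_iv_i^3>0,\qquad k_2:=\sum_iw_iv_i(Bv^2)_i^n>0.$$

The vector $w$ is the centrality vector. If the network is *undirected*, meaning $A=A^T$, then $w=v$ and only simplicity is a restriction.

The network is *balanced* if $\Theta M\Theta$ is entrywise nonnegative for some diagonal matrix $\Theta$ of signs [9]. This includes agreement ($\gamma>0$) on any unsigned digraph and disagreement ($\gamma<0$) on any unsigned bipartite graph. The substitution $(x,b)\mapsto(\Theta x,\Theta b)$ replaces $M$ by $\Theta M\Theta$ in (1), so for balanced networks we take $M\ge0$. The Perron–Frobenius theorem then gives the Assumption, with $v,w\gg0$. An input is *sign-compatible* if $b\ge0$ in these coordinates.

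The critical attention is $u_c=d/\mu$, and we take $0<\underline u<u_c<\bar u$. Multiply time by $d$, opinions by $\mu$, attention and inputs by $\mu/d$, and $M$ by $1/\mu$. This gives

$$\dot x=-x+u\odot\tanh(Mx)+b,\qquad \tau\dot u=-u+\underline u\mathbf 1+\Delta H(Bx^2/y),\tag{2}$$

with $Mv=v$, $\tau=d\tau_u$, $y=\mu^2y_{th}$ and $\Delta=\bar u-\underline u$. In these units $u_c=1$, and we put $\varepsilon=1-\underline u$. The *rest state* is $(0,\underline u\mathbf 1)$. Along the solution from rest, $\underline u\le u_i\le\bar u$.

Cascades will end near nonzero solutions of the full-attention equation

$$x=\bar u\tanh(Mx).\tag{3}$$

The following facts are versions of results in [1], [10], [11].

**Proposition II.1 (Full Attention).**

**A.** For a balanced network, (3) has a unique nonzero solution $\bar x\ge0$. It is positive, and it is exponentially stable for $\dot x=-x+\bar u\tanh(Mx)$.

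**B.** For an undirected network and $\bar u-1>0$ small, the nonzero solutions of (3) form one pair $\pm\bar x$, with $\bar x/\|\bar x\|\to v$ as $\bar u\downarrow1$.

*Proof.* A. For small $r>0$, iterating (3) from $rv$ gives a bounded increasing sequence, hence a solution. Nonzero nonnegative solutions are positive by irreducibility. If $x,x'$ are two such solutions with $\lambda=\min_ix_i/x_i'<1$, concavity gives $x\ge\bar u\tanh(\lambda Mx')\gg\lambda x'$, a contradiction. The Jacobian $J$ at $\bar x$ has nonnegative off-diagonal entries and satisfies $J\bar x\ll0$, so it is Hurwitz.

B. At $\bar u=1$, a nonzero solution would satisfy $\|x\|^2<\langle x,\operatorname{artanh}x\rangle=\langle x,Mx\rangle\le\|x\|^2$. By compactness, all solutions are therefore small when $\bar u$ is near $1$. Small solutions are described by the Lyapunov–Schmidt reduction of [1, Theorem IV.1], which here is the supercritical pitchfork $(\bar u-1)z-k_1z^3/3+\cdots=0$. ∎

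## III. Comparison and Slow Manifold Reduction

For a balanced network, the Jacobian of (2) has nonnegative off-diagonal entries on $\mathbb R_+^{2N}$. The theory of cooperative systems [12, Chapter 3] gives the following.

**Proposition III.1 (Comparison).** Let the network be balanced. Ordered solutions remain ordered while they lie in $\mathbb R_+^{2N}$, and this orthant is forward invariant if $b\ge0$. A solution with nonnegative (nonpositive) initial velocity is nondecreasing (nonincreasing) while it lies in the orthant.

All solutions are bounded, so monotone ones converge to equilibria. In particular, a positive state with positive velocity increases to an equilibrium even if $b$ has mixed signs.

The second tool is Fenichel's theorem [13], [14], in the attracting case.

**Proposition III.2 (Slow Manifold).** Consider a smooth system $\dot z=\delta f_1(z,Y,\pi,\delta)$, $\dot Y=f_2(z,Y,\pi,\delta)$, with scalar $z$ and parameters $\pi$ in a compact box. Suppose that at $\delta=0$ the $Y$ equation has a smooth family of equilibria $Y_0(z,\pi)$ with Hurwitz Jacobian, defined on a neighborhood of $[-Z,Z]$ times the box.

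Then for small $\delta>0$ there is a locally invariant graph $Y=Y_0+O(\delta)$, of class $C^4$ in $(z,\pi,\delta)$. It contains all equilibria in a neighborhood that is independent of $\delta$. Each solution starting in that neighborhood is within $C\exp(-ct)$ of a solution on the graph, as long as the latter satisfies $|z|\le Z$. Their initial values of $z$ differ by $O(\delta)$. The constants are uniform in $\pi$.

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

## IV. Balanced Networks: A Global Threshold at Any Subcritical Basal Attention

In this section the network is balanced. We identify an equilibrium with its opinion vector, which solves $x=F(x)+b$, where

$$F(x)=S_u(Bx^2)\odot\tanh(Mx).$$

On $\mathbb R_+^N$ the map $F$ preserves order and is bounded by $\bar u\mathbf 1$.

**Lemma IV.1 (Weak and Strong Equilibria).**

**A.** There are $m_0,C_0>0$, depending only on $M$ and a positive lower bound for $\underline u$, with the following property. If $x\ge0$, $2x\ge\underline u\tanh(Mx)$ and $\min_ix_i\le m_0$, then $\|x\|\le C_0\min_ix_i$.

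**B.** Fix $m>0$. For small $y$ and $\|b\|$, uniformly in $\underline u$, at most one equilibrium satisfies $x\ge mv$. Such an equilibrium is exponentially stable and tends to $\bar x$ as $y,b\to0$.

**C.** Fix $\underline u$. There are $m,C>0$ such that, for small $y$, $F(mv)\ge mv$ and every equilibrium with $x,b\ge0$ satisfies $\|x\|\le C\sqrt y$ or $x\ge mv$.

*Proof.* A. If $x_i\le\underline u/4$, then $\tanh(M_{ik}x_k)\le2x_i/\underline u\le1/2$, so $M_{ik}x_k\le4x_i/\underline u$. Iterate along paths from an agent with the smallest opinion.

B. On the compact set $mv\le x\le(\bar u+1)\mathbf 1$, the function $S_u(Bx^2)$ tends to $\bar u\mathbf 1$ in $C^1$. Equilibria there tend to $\bar x$ by Proposition II.1A. Their Jacobians tend to a block triangular Hurwitz matrix, which gives stability. The implicit function theorem gives uniqueness.

C. Fix $u'\in(1,\bar u)$ and $m>0$ with $u'\tanh t>t$ on $(0,m]$. For a large constant $K$ and $K\sqrt y\le r\le m$,

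$$F_i(rv)\ge S_u(r^2v_i^2)\tanh(rv_i)>rv_i\quad\text{for all }i.$$

At an equilibrium, let $r=\min_kx_k/v_k$ be attained at $i$. Then $rv_i=x_i\ge F_i(rv)$. Hence $r>m$ or $r<K\sqrt y$, and part A applies in the second case. ∎

The iterates $F^k(\bar u\mathbf 1)$ decrease to a fixed point $x^+$. It dominates every $x\ge0$ with $x\le F(x)$. By irreducibility, either $x^+=0$ or $x^+\gg0$. In the second case we call $x^+$ the *committed state*.

**Lemma IV.2 (Existence of a Committed State).** There is $y^*\in(0,\infty)$ such that $x^+\ne0$ exactly when $y\le y^*$. If $y>y^*$ and $b=0$, every solution converges to rest.

*Proof.* The vector $x^+$ is nonincreasing in $y$, and it is nonzero for small $y$ by Lemma IV.1C. When it is nonzero, some agent has attention at least $1$ there. Otherwise $\langle w,x^+\rangle<\langle w,Mx^+\rangle=\langle w,x^+\rangle$.

It follows that $cy\le\|x^+\|^2\le N\bar u^2$. So the supremum $y^*$ of such $y$ is finite, and letting $y\uparrow y^*$ gives a nonzero fixed point at $y^*$.

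For $b=0$, the numbers $X_i=\limsup_{t\to\infty}|x_i(t)|$ satisfy $X\le F(X)$ by variation of constants. Hence $X\le x^+$, which proves the last claim. ∎

Thus $y\le y^*$ is exactly the condition under which a decision can outlast its input. The next theorem needs no other condition on the parameters. Its proof adapts the classical study of minimal solutions and their turning points [15], [16].

**Theorem IV.3 (Global Saddle-Node Threshold).** Let the network be balanced, with $0<\underline u<1<\bar u$, $\tau>0$ and $0<y\le y^*$. Let $b=se$, where $e\ge0$, $e\ne0$ and $s\ge0$. The solution from rest increases to an equilibrium $x(s)$, and there is $p\in(0,\infty]$, independent of $\tau$, with the following properties.

**A.** $x(s)\ge x^+$ if and only if $s>p$. If the input is removed at $x(s)$, the opinions converge to $x^+$ if and only if $s>p$. If $e\gg0$, then $p<\infty$.

**B.** If $p<\infty$, then near $(x(p),p)$:

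- (i) the equilibria form an analytic curve tangent to the hyperplane $s=p$;
- (ii) there are two equilibria for $s<p$ and none for $s>p$;
- (iii) those two are hyperbolic, with stable manifolds of dimensions $2N$ and $2N-1$.

**C.** Fix all parameters except $y$. For small $y$, $p$ is finite and $\|x(s)\|\le C\sqrt y$ for $s\le p$. As $y\downarrow0$, $x^+\to\bar x$ and $p/\sqrt y$ decreases to a positive limit.

*Proof.* The initial velocity is $(se,0)\ge0$, so the solution increases to an equilibrium. If $x\ge0$ and $F(x)+se\le x$, the solution from $(x,S_u(Bx^2))$ is nonincreasing and dominates the solution from rest. Therefore

$$x\ge0,\quad F(x)+se\le x\quad\Longrightarrow\quad x(s)\le x.\tag{4}$$

So $x(s)$ is the least nonnegative equilibrium, and it is nondecreasing in $s$. It is left continuous, because its left limit is an equilibrium lying below it.

A. Let $p=\inf\{s:x(s)\ge x^+\}$. Since $x(s)\ge se$, this is finite when $e\gg0$.

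Choose $r=c\sqrt y$ with $S_u(r^2Bv^2)\le(1-\varepsilon/2)\mathbf 1$. If $se\le\varepsilon rv/2$, then (4) gives $x(s)\le rv$. We cannot have $x^+\le rv$, since some attention is at least $1$ at $x^+$. Hence $p\ge c\sqrt y>0$.

Suppose $s>0$ and $x(s)\ge x^0$, where $x^0$ is $0$ or $x^+$. The vector

$$x(s)-x^0=F(x(s))-F(x^0)+se$$

is positive wherever $e$ is. If it is positive at $k$ and $M_{ik}>0$, it is positive at $i$. Thus $x(s)\gg x^0$.

If $x(p)\ge x^+$ held, this strict inequality and left continuity would contradict the definition of $p$. This proves the first equivalence. After the input is removed, the velocity is $(-se,0)$, so the state decreases to the largest unforced equilibrium below $x(s)$. This proves the second.

B. Put $x^*=x(p)\gg0$. For $s>p$, all nonnegative equilibria lie in the closed set $\{x\ge x^+\}$, which does not contain $x^*$. So there are none near $x^*$, and the implicit function theorem forces $1$ to be an eigenvalue of $DF(x^*)$.

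This matrix is nonnegative and irreducible. Let $q\gg0$ be its Perron vector. If the Perron root exceeded $1$, then $x^*-tq$ would satisfy the hypothesis of (4) for small $t>0$, which is impossible. So the Perron root is $1$, and it is simple.

The left Perron vector has positive inner product with $e$. Hence the derivative of $(x,s)\mapsto F(x)+se-x$ is onto, with kernel spanned by $(q,0)$. The nearby equilibria therefore form an analytic curve $(\hat x(t),\hat s(t))$ with $\hat x'(0)=q$ and $\hat s'(0)=0$. This is (i).

The function $\hat s$ is not constant, since $\hat x(t)\ll x^*$ for small $t<0$ would then contradict (4). Since $\hat s\le p$, we have $\hat s(t)=p-ct^{2j}+O(t^{2j+1})$ for some $j\ge1$. This gives (ii).

Let $J(t)$ be the Jacobian of (2) along the curve, and let $\hat u=S_u(B\hat x^2)$. The matrix $J(t)$ is irreducible with nonnegative off-diagonal entries. Differentiating the equilibrium equations gives

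$$J(t)(\hat x',\hat u')=-\hat s'(t)\,(e,0),\qquad(\hat x',\hat u')\gg0.$$

Pairing with the left Perron vector of $J(t)$ shows that its leading eigenvalue has the sign of $-\hat s'(t)$. At $t=0$ this eigenvalue is zero and simple. All other eigenvalues therefore have negative real part for small $|t|$, which proves (iii).

C. Take $m$ from Lemma IV.1C. Then $x^+\ge mv$, so $x^+\to\bar x$ by Lemma IV.1B. If $x(s)\ge mv$, iterating $F$ from $mv$ gives an unforced equilibrium between $mv$ and $x(s)$. By uniqueness it equals $x^+$, so $s>p$. Thus $s\|e\|\le\|x(s)\|\le C\sqrt y$ whenever $s\le p$.

Finally, let $y'=\lambda^2y$ be small, with $\lambda>1$. Concavity of $\tanh$ gives $F_{y'}(\lambda x)\le\lambda F_y(x)$. By (4), the least equilibrium for the parameters $(y',\lambda p)$ lies below $\lambda x(p)$. Its norm is at most $C\sqrt{y'}<m$, so $p(y')\ge\lambda p(y)$. Together with $p\ge c\sqrt y$, this proves C. ∎

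Part B gives the three conclusions of [1, Theorem V.3], with dimensions counted in the full state space $\mathbb R^{2N}$. Part C answers the tuning question of [1] for these networks and inputs. At any fixed subcritical basal attention, the threshold is asymptotically proportional to $\sqrt{y_{th}}$.

## V. General Networks: The Threshold near the Critical Point

We now require only the Assumption and allow inputs of mixed sign. The network, $n$, $\bar u$ and $\tau$ are fixed, while $\varepsilon$ and $y$ are small, with no relation imposed between them.

Put $k_3=(2n+1)\Delta k_2$. For an opinion scale $\rho>0$, define

$$\delta=k_3(\rho^2/y)^n,\qquad\theta_1=\varepsilon/\delta,\qquad\theta_2=k_1\rho^2/\delta.$$

The sum $\theta_1+\theta_2$ is strictly decreasing in $\rho$, and for small $y$ it equals $1$ at a unique $\rho_*$. We use only $\rho\ge\rho_*$, so $\theta_1+\theta_2\le1$ and $\varepsilon\le\delta$. When $n=1$, we have $\theta_2=O(y)$.

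Write $\delta_*$ for the value of $\delta$ at $\rho_*$. At any fixed $\delta$, both $\theta_1$ and $\theta_2$ tend to zero with $\varepsilon$ and $y$. Hence $\delta_*\to0$, $\rho_*^2=o(y)$, and $\delta_*=\varepsilon+k_1\rho_*^2=O(\varepsilon+y)$.

Introduce the coordinates

$$x=\rho\xi,\qquad u=\underline u\mathbf 1+\delta\eta,\qquad b=\rho\big(\delta\beta v+(I-M)h\big),\quad\langle w,h\rangle=0.\tag{5}$$

Every input has a unique representation of this form. Let $\eta_0(\xi)=(B\xi^2)^n/((2n+1)k_2)$. With $\xi=zv+h$, define

$$\Phi(z,h)=\theta_1z+\frac{\theta_2}{3k_1}\langle w,(M\xi)^3\rangle-\langle w,\eta_0(\xi)\odot M\xi\rangle.$$

In particular,

$$\phi(z):=\Phi(z,0)=\theta_1z+\frac{\theta_2z^3}{3}-\frac{z^{2n+1}}{2n+1}.$$

**Lemma V.1 (Reduction).** Fix $L\ge1$ and $Z\ge2$, and let $|\beta|,\|h\|\le L$. For small $\delta$, system (2) has an attracting locally invariant curve

$$\xi=zv+h+O(\delta),\qquad\eta=\eta_0(zv+h)+O(\delta),\qquad|z|\le Z,$$

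on which

$$\dot z=\delta g(z),\qquad g(z)=\beta-\Phi(z,h)+O(\delta).$$

The errors are uniform, together with two derivatives in $(z,\beta,h)$. The solution from rest is within $C\exp(-ct)$, in the variables $(\xi,\eta)$, of a solution on the curve starting at some $z_0=O(\delta)$. This holds as long as the latter remains in $|z|\le Z$.

*Proof.* The function $\rho^{-1}\tanh(\rho t)$ is analytic in $(\rho^2,t)$ near $\rho=0$, and $\rho^2=\delta\theta_2/k_1$. Substituting (5) into (2) gives

$$\dot\xi=(M-I)(\xi-h)+\delta\Big[\beta v+(\eta-\theta_1\mathbf 1)\odot M\xi-\frac{\theta_2}{3k_1}(M\xi)^3\Big]+O(\delta^2),$$

$$\tau\dot\eta=-\eta+\frac{\eta_0(\xi)}{1+\delta\eta_0(\xi)/\Delta},\qquad\Delta=\bar u-1+\delta\theta_1.$$

This system is smooth in the state and in $(\delta,\theta_1,\theta_2,\beta,h)$, including at $\delta=0$. The variable $z=\langle w,\xi\rangle$ is slow.

The matrix $M-I$ is Hurwitz on $w^\perp$. So at $\delta=0$ every solution converges to $(zv+h,\eta_0(zv+h))$, and the fast Jacobian there is block triangular and Hurwitz. Proposition III.2 gives the curve, and pairing the $\xi$ equation with $w$ gives $g$.

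By continuous dependence, the solution from rest enters the neighborhood in Proposition III.2 in bounded time, with $z=O(\delta)$. This gives the last claim. ∎

We call an input *rejected* if the solution from rest converges to an equilibrium and $\sup_t\|x(t)\|=O(\rho_*)$. By the odd symmetry of (2) in $(x,b)$, it suffices to consider input directions with positive projection on $w$.

**Theorem V.2 (Saddle-Node and Threshold Law).** Let the Assumption hold. Fix $e$ with $\langle w,e\rangle=1$, and let $b=se$. For small $\varepsilon,y>0$ there is a number

$$p=\big(1+O(\varepsilon+y)\big)\max_{r\ge0}\Big\{\varepsilon r+\frac{k_1}{3}r^3-\frac{\Delta k_2}{y^n}r^{2n+1}\Big\}\tag{6}$$

with the following properties.

**A.** At $s=p$, system (2) has a nondegenerate saddle-node at $x=\rho_*(v+O(\varepsilon+y))$. Conclusions (i)–(iii) of Theorem IV.3B hold there.

**B.** Every input with $0\le s\le p$ is rejected.

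*Proof.* Take $\rho=\rho_*$, $L=1$ and any $Z\ge2$. In (5) we have $\beta=s/(\rho\delta)$ and $h=\delta\beta h_e$, where $h_e\in w^\perp$ solves $(I-M)h_e=e-v$. So for $\beta\in[0,1]$,

$$g=\beta-\phi(z)+O(\delta)\quad\text{in }C^2\text{ with respect to }(z,\beta).$$

Since $\theta_1+\theta_2=1$,

$$\phi'(z)=\theta_1(1-z^{2n})+\theta_2(z^2-z^{2n}),\qquad\phi''(1)=2\theta_2-2n\le-1,$$

where for $n=1$ we use $\theta_2\le1/2$. Thus $\phi$ increases on $[-1,1]$ and decreases on $[1,\infty)$. Also $c\le\phi(1/2)<\phi(1)\le2n/(2n+1)$. These properties are uniform over the compact set of admissible $(\theta_1,\theta_2)$.

Consequently $g$ has a unique minimizer $z_*(\beta)=1+O(\delta)$ on $[-1/2,Z]$, and $g_{zz}>0$ there. The minimum value is $\beta-\phi(1)+O(\delta)$, and its derivative in $\beta$ is $1+O(\delta)$. It vanishes at a unique $\beta_*=\phi(1)+O(\delta)\in(0,1)$.

Set $p=\rho\delta\beta_*$. At $r=\rho z$ the polynomial in (6) equals $\rho\delta\phi(z)$, which proves (6).

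At $(z_*,\beta_*)$ we have $g=g_z=0$, $g_{zz}>0$ and $g_\beta>0$. All nearby equilibria lie on the invariant curve. One of their eigenvalues is $\delta g_z$, and the other $2N-1$ are close to those of the Hurwitz fast Jacobian. This is a nondegenerate saddle-node, and its curve of equilibria is analytic by the implicit function theorem. This proves A. It also characterizes $p$ by the equilibria of (2), so $p$ does not depend on $Z$.

For $0\le\beta\le\beta_*$, we have $g(-1/2)>0\ge g(z_*)$. The scalar solution from $z_0$ stays in $[-1/2,z_*]$ and converges. Lemma V.1 gives B. ∎

**Corollary V.2.1 (Scaling Laws).** Let $\varepsilon,y\to0$ in Theorem V.2. If $n=1$, or if $n\ge2$ and $y^{n/(n-1)}=o(\varepsilon)$, then

$$p\sim\frac{2n}{2n+1}\,k_3^{-1/(2n)}\,\varepsilon^{1+1/(2n)}\sqrt y.$$

If $n\ge2$ and $\varepsilon=o(y^{n/(n-1)})$, then

$$p\sim\frac{2(n-1)k_1}{3(2n+1)}\Big(\frac{k_1y^n}{k_3}\Big)^{3/(2n-2)}.$$

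*Proof.* We have $\theta_2=k_1k_3^{-1/n}y\,\delta_*^{1/n-1}$. In the first case, $\delta_*\ge\varepsilon$ gives $\theta_2\to0$. In the second, $\theta_2\le1$ gives $\delta_*\ge cy^{n/(n-1)}$, so $\theta_1\to0$. Substitute into $p\sim\rho_*\delta_*\phi(1)$. ∎

For $n\ge2$ the threshold therefore has a positive floor as basal attention approaches its critical value. Also, an input applied only to an agent $i$ with $w_i\ne0$ reaches the saddle-node at a magnitude asymptotic to $p/|w_i|$.

## VI. Above the Threshold: Cascades and Their Sign Patterns

The loss of a nearby equilibrium does not say where the solution goes. We now follow it from the scale $\rho$ to opinions of order one.

In the setting of Lemma V.1, call an input *igniting* if $g>0$ on $[z_0,Z]$. The reduced solution then reaches $Z$ at a time $t_0\ge c/\delta$. At that time the solution from rest is within $C\exp(-c/\delta)$ of it. In the next two lemmas, $L$ is given, $Z$ is any sufficiently large constant, and then $\delta$ and $y$ are taken sufficiently small.

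Both lemmas use one estimate. For every $\Lambda>0$ there are $Z_0,m>0$ such that, for small $\delta$ and $y$,

$$\Delta H(r^2/y)\ge\Lambda(\delta+r^2)\qquad\text{for }Z_0\rho\le r\le m.\tag{7}$$

Indeed, if $r^2\ge y$, the left side is at least $(\bar u-1)/2$. If $r^2\le y$, it is at least $c\delta(r/\rho)^{2n}$, while the right side equals $\Lambda\delta(1+\theta_2(r/\rho)^2/k_1)$. Now use $\theta_2\le1$ for $n\ge2$, and $\theta_2=O(y)$ for $n=1$.

**Lemma VI.1 (Escape on Balanced Networks).** On a balanced network, an igniting input drives the solution from rest to an exponentially stable equilibrium. This equilibrium tends to $\bar x$ as $\delta,y\to0$.

*Proof.* For large $Z$, we have $Zv+h\gg Zv/2$ and $g(Z)\ge1$. The velocity of $(\xi,\eta)$ at $t_0$ is

$$\delta g(Z)\big(v,\ \partial_z\eta_0(zv+h)|_{z=Z}\big)+O(\delta^2)\gg0.$$

By Proposition III.1, the solution increases to an equilibrium $x\ge\rho Zv/2$.

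Let $r=\min_ix_i$. For large $Z$, we have $r\ge Z_0\rho$, $|b_i|\le r$, and $\langle w,b\rangle\ge-\delta\langle w,x\rangle$. In particular $2x\ge x-b\ge\underline u\tanh(Mx)$.

Suppose $r\le\min(m,m_0)$. Lemma IV.1A gives $\|x\|\le C_0r$. Pair the equilibrium equation with $w$, and use $\langle w,Mx\rangle=\langle w,x\rangle$ and $\tanh t\ge t-t^3/3$ for $t\ge0$. This gives

$$0\ge\langle w,x\rangle\big[\Delta H(r^2/y)-2\delta-Cr^2\big],$$

where $C$ does not depend on $Z$. This contradicts (7) with $\Lambda>\max(2,C)$. Hence $r>\min(m,m_0)$, and Lemma IV.1B applies. ∎

An unbalanced network has no such order structure. We use instead an invariant cone, a Rayleigh quotient, and Hopfield's energy [17] with attention included as a variable.

**Lemma VI.2 (Escape on Undirected Networks).** Let the network be undirected. There are $\Delta_0>0$, depending on $M,B,n$, and $\tau_0$, depending also on $\bar u$, such that the following holds if $\bar u\le1+\Delta_0$ or $\tau\ge\tau_0$. There is a compact set $\mathcal X$ of nonzero solutions of (3) such that, uniformly over igniting inputs,

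$$\limsup_{t\to\infty}\operatorname{dist}(x(t),\mathcal X)\to0\qquad\text{as }\delta,y\to0.$$

If $\bar u\le1+\Delta_0$, one can take $\mathcal X=\{\bar x\}$.

*Proof.* Write $x=\zeta v+x^\perp$ with $x^\perp\perp v$. Let $\nu\in(0,1)$ be such that all eigenvalues of $M$ on $v^\perp$ are at most $1-\nu$. Put

$$a=u-\underline u\mathbf 1,\qquad G=\Delta H(Bx^2/y),\qquad\bar a=\sum_iv_i^2a_i,\qquad\bar G=\sum_iv_i^2G_i,$$

so that $\tau\dot a=G-a$. Also put

$$P=\sum_ix_i^2/u_i,\qquad Q=\langle x,Mx\rangle,\qquad R=Q/P.$$

*Step 1: growth inside a cone.* Let $\kappa_0=\frac12\min\{|v_i|:v_i\ne0\}$, and suppose $\|x^\perp\|\le\kappa_0\zeta$. Then $(Bx^2)_i\le C\zeta^2$ for all $i$, and $(Bx^2)_i\ge\kappa_0^2\zeta^2$ when $v_i\ne0$. The ratio $H(\lambda t)/H(t)$ lies between $1$ and $\lambda^n$. Hence there is $C_1$ with

$$\max_iG_i\le C_1\bar G,\qquad C_1^{-1}\Delta H(\zeta^2/y)\le\bar G\le C_1\Delta H(\zeta^2/y).\tag{8}$$

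We will choose large constants $C_2,\Lambda\ge1$, and then an upper bound for a small number $a_0$. These choices depend only on $M,B,n$. In the narrow-range case take $a_0=2(\bar u-1)$, which is admissible when $\Delta_0$ is small. In the slow case take any admissible $a_0<\bar u-1$. Set $\kappa=C_2a_0\le\kappa_0$, and consider the region

$$\|x^\perp\|\le\kappa\zeta,\qquad\max_ia_i\le2C_1\bar a,\qquad\bar a\ge\Lambda(\delta+\zeta^2),\qquad\zeta\ge Z\rho/2.\tag{9}$$

Take $Z\ge2L/a_0$ so large that (7) and (8) give

$$\bar G\ge2\Lambda(\delta+\zeta^2)\quad\text{whenever }\|x^\perp\|\le\kappa\zeta\text{ and }Z\rho/2\le\zeta\le y^{1/4}.\tag{10}$$

At $t_0$ we have $x=\rho(Zv+h+O(\delta))$ and $a=G+O(\delta^2)$. So (9) holds strictly, with $\bar a<a_0/2$ and $\zeta<y^{1/3}$.

Let $t_2$ be the first later time at which $\bar a=a_0$ or $\zeta=y^{1/4}$. While (9) holds and $t\le t_2$,

$$\dot x=(M-I)x+a\odot Mx+b+O\big((\delta+\zeta^2)\zeta\big).$$

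Projecting on $v$ and on $v^\perp$, and using $L\rho\le a_0\zeta$, gives

$$|\dot\zeta-\bar a\zeta|\le C(\kappa+\Lambda^{-1})\bar a\zeta,\qquad\tfrac{d}{dt}\|x^\perp\|\le-\nu\|x^\perp\|+Ca_0\zeta.$$

Here $C$ depends only on $M,B,n$, provided $2C_1a_0\le1$. Choose $C_2>C/\nu$, $\Lambda\ge4C$, and $a_0$ small enough that $C\kappa\le1/4$. Then

$$\tfrac12\bar a\zeta\le\dot\zeta\le2\bar a\zeta.\tag{11}$$

These estimates preserve the first and last inequalities in (9), and (8) preserves the second. At equality in the third, (10) gives $\dot{\bar a}\ge\bar a/\tau$. For small $y$ this exceeds $\frac{d}{dt}\Lambda\zeta^2\le4\Lambda\bar a\sqrt y$. Thus (9) persists until $t_2$, and $t_2$ is finite by (11).

Suppose $\zeta(t_2)=y^{1/4}$. By (11), the passage from $y^{1/3}$ to $y^{1/4}$ takes time at least $\log(1/y)/(24a_0)$. During that passage $\bar G=\bar u-1+o(1)$, so $\bar a(t_2)=\bar u-1+o(1)$.

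In the narrow-range case, $\bar a\le\Delta<a_0$ always holds. So this is the exit that occurs, and $\zeta(t_2)^2/y\to\infty$.

In the slow case this exit is impossible, so $\bar a(t_2)=a_0$. Let $t_1<t_2$ be the last time at which $\bar a=a_0/2$. Then $\bar G(t_1)\ge a_0/2$, so $\zeta(t_1)^2\ge cy$ by (8). Also $t_2-t_1\ge a_0\tau/(2\bar u)$. Now (11) gives

$$\zeta(t_2)^2\ge cy\exp(c\tau),\tag{12}$$

with $c$ independent of $\tau$.

In both cases $a_0/3\le\bar a(t_2)\le a_0$. By (9), at $t_2$ we have

$$Q=\zeta^2\big(1+O(a_0^2)\big),\qquad P=\zeta^2\big(1-\bar a+O(a_0^2+\varepsilon)\big).$$

For small $a_0$ and $\varepsilon$, this gives $R(t_2)\ge1+2r_0$, where $r_0=a_0/8$.

*Step 2: growth to a fixed size.* Since $(Bx^2)_i\ge x_i^2$ and $t/(1+t^n)\le1$ for $t\ge0$,

$$\tau\dot u_i=(\bar u-u_i)-(\Delta-G_i),\qquad0\le x_i^2(\Delta-G_i)\le\bar uy.\tag{13}$$

In particular $x_i^2\dot u_i\ge-\bar uy/\tau$, so attention can fall appreciably only at agents whose opinions are very small.

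Write $\dot x=-x+u\odot Mx+f$. For small $\delta$ we have $\|b\|\le\sqrt y$, so $\|f\|\le C\|x\|^3+\sqrt y$. While $R\ge1$, we have $P\le Q\le\|x\|^2\le\bar uP$. The Cauchy–Schwarz inequality gives $\sum_iu_i(Mx)_i^2\ge Q^2/P$. Therefore

$$\dot Q\ge2(R-1)Q-C\|x\|\|f\|,\qquad\dot P\le2(R-1)P+C\|x\|\|f\|+Cy/\tau.$$

For $Q\ge y$, it follows that

$$\tfrac{d}{dt}\log Q\ge2(R-1)-\omega,\qquad\tfrac{d}{dt}\log R\ge-\omega,\qquad\omega:=C_3\big(Q+\sqrt{y/Q}\big).$$

The constant $C_3$ can be taken uniform over $\tau\ge1$. Choose $K\ge1$ so large that

$$C_3(K^{-1}+2K^{-1/2})<r_0\log\frac{1+2r_0}{1+r_0}.$$

By Step 1, $Ky\le Q(t_2)<1/K$ for small $y$. In the slow case we use (12) here, and this determines $\tau_0\ge1$.

As long as $R\ge1+r_0$ and $Ky\le Q\le1/K$, we have $\omega<r_0$ and $\frac{d}{dt}\log Q\ge r_0$. The total decrease of $\log R$ during this period is at most

$$\frac1{r_0}\int_{Ky}^{1/K}\omega\,\frac{dQ}{Q}<\log\frac{1+2r_0}{1+r_0}.$$

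So $R>1+r_0$ persists until $Q=1/K$, which happens at a finite time $t_3$.

*Step 3: trapping.* Fix $\chi$ with $\tanh(\bar u\|M\|_\infty)<\chi<1$, and let

$$\Omega=\{(x,u):\ \tfrac12\le u_i\le\bar u,\ |x_i|\le\chi u_i\text{ for all }i\}.$$

On a face $|x_i|=\chi u_i$, (13) gives $\frac{d}{dt}(|x_i|-\chi u_i)\le-c+O(\sqrt y)<0$. So the solution from rest stays in $\Omega$. On $\Omega$ define

$$E(x,u)=\sum_i\int_0^{x_i}\operatorname{artanh}(r/u_i)\,dr-\frac Q2.$$

We have $0\le E-(P-Q)/2\le C\|x\|^4$. Taking $K$ larger in Step 2 if necessary, $E(t_3)\le-c/K<0$.

Since $\partial E/\partial u_i=\frac12\log(1-x_i^2/u_i^2)$, (13) gives $\dot E=-D+O(\sqrt y)$, where

$$D=\sum_i\Big[\operatorname{artanh}\frac{x_i}{u_i}-(Mx)_i\Big]\big[x_i-u_i\tanh(Mx)_i\big]-\sum_i\frac{\bar u-u_i}{2\tau}\log\Big(1-\frac{x_i^2}{u_i^2}\Big).$$

The functions $E$ and $D$ and the compact set $\Omega$ do not depend on $\varepsilon$, $y$ or $b$. Every term contributes nonnegatively to $D$.

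If $D=0$, then $x=u\odot\tanh(Mx)$, and $u_i=\bar u$ wherever $x_i\ne0$. Hence $x$ solves (3), and $E(x,u)=E(x,\bar u\mathbf 1)$ is a critical value of $E(\cdot,\bar u\mathbf 1)$. For any regular value $\ell$ of that function, $D$ is therefore bounded away from zero on $\Omega\cap\{E=\ell\}$. So for small $y$ the solution cannot cross the level $\ell$ upward. Regular values are dense by Sard's theorem.

Fix a regular value $\ell_0\in(-c/K,0)$. Then $E\le\ell_0$ for all $t\ge t_3$. Let $\mathcal X$ be the set of solutions of (3) with $E(x,\bar u\mathbf 1)\le\ell_0$. It is compact and excludes $0$.

Suppose the claimed limit fails. Along some sequence of parameters, the solutions then have $\omega$-limit points converging to a point $X=(x,u)\in\Omega$ with $E(X)\le\ell_0$ and $x\notin\mathcal X$. Thus $D(X)>0$.

Velocities in $\Omega$ are uniformly bounded. So there are $c'>0$ and a neighborhood $U$ of $X$ such that, for small $y$, every visit to $U$ is followed by a drop of at least $3c'$ in $E$. Shrink $U$ so that $|E-E(X)|<c'$ on it. A regular value between $E(X)-2c'$ and $E(X)-c'$ then prevents any return to $U$ after the drop. This contradicts the presence of $\omega$-limit points in $U$.

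Finally, in the narrow-range case, Proposition II.1B gives $\mathcal X\subseteq\{\pm\bar x\}$. Take $\Delta_0$ so small that $\bar u(1-\nu)\le1$. Then $\zeta=0$ implies $Q\le P$. But $\zeta(t_2)>0$, and $Q>P$ for all $t\ge t_2$. Hence $\zeta$ stays positive, which excludes $-\bar x$. ∎

**Theorem VI.3 (Agreement and Disagreement Cascades).** Let the Assumption hold, together with one of the following:

- (a) the network is balanced;
- (b) it is undirected and $\bar u\le1+\Delta_0$;
- (c) it is undirected and $\tau\ge\tau_0$.

There is a compact set $\mathcal X$ of nonzero solutions of (3), independent of $\varepsilon$, $y$ and the input, with the following property. For every $e$ with $\langle w,e\rangle=1$ and every $\vartheta>0$, there is $\sigma>0$ such that, for $0<\varepsilon,y\le\sigma$, $b=se$, and $p$ as in Theorem V.2:

**A.** If $0\le s\le p$, the input is rejected.

**B.** If $p<s\le\sigma\sqrt y$, the opinions along the solution from rest eventually stay within $\vartheta$ of $\mathcal X$.

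In cases (a) and (b), $\mathcal X=\{\bar x\}$, and $\operatorname{sign}\bar x_i=\operatorname{sign}v_i$ whenever $v_i\ne0$. In case (a), the solution in B converges to an exponentially stable equilibrium.

*Proof.* Part A is Theorem V.2B. For B, take $L=1$ and the $Z$ required by Lemma VI.1 or VI.2.

If $p<s\le\rho_*\delta_*$, the proof of Theorem V.2 shows that $g>0$ on $[-1/2,Z]$.

If $s>\rho_*\delta_*$, choose $\rho>\rho_*$ with $\rho\delta=s$. Then $\beta=1$ and $h=O(\delta)$. Moreover $\delta^{1+1/(2n)}\le Cs/\sqrt y\le C\sigma$, so $\delta$ is small. Since $\theta_1+\theta_2\le1$, we still have $\phi\le2n/(2n+1)$ on $[-1/2,Z]$. Hence $g>0$ there.

In both cases the input is igniting, and the two lemmas apply. The signs follow from Proposition II.1, after decreasing $\Delta_0$ if necessary. ∎

Since $p/\sqrt y=O((\varepsilon+y)^{1+1/(2n)})$, the range in B reaches arbitrarily large multiples of $p$ as $\varepsilon,y\to0$. No margin is needed at $p$: the saddle-node is exactly where rejection turns into a cascade.

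Theorem VI.3 fixes the input direction before taking parameters small. The reduction also covers directions that are orthogonal, or nearly orthogonal, to $w$.

**Corollary VI.3.1 (Threshold Surface).** Assume (a), (b) or (c), and fix $L\ge1$ and $\vartheta>0$. Write the input as in (5), with $\rho=\rho_*$ and $|\beta|,\|h\|\le L$. Put $\Pi(h)=\max_{z\ge0}\Phi(z,h)$. For small $\varepsilon$ and $y$:

- if $\beta\ge\Pi(h)+\vartheta$, the opinions eventually stay within $\vartheta$ of $\mathcal X$;
- if $\beta\le-\Pi(-h)-\vartheta$, they eventually stay within $\vartheta$ of $-\mathcal X$;
- if $-\Pi(-h)+\vartheta\le\beta\le\Pi(h)-\vartheta$, the input is rejected.

*Proof.* As $z\to\infty$, $\Phi\to-\infty$ uniformly, so we may take $Z$ beyond all maximizers. In the first case the input is igniting. The second case follows by symmetry, since $\Phi(-z,-h)=-\Phi(z,h)$.

In the third case, $g<0$ on a fixed-size neighborhood of some $z_+\ge0$, and $g>0$ on a fixed-size neighborhood of some $z_-\le0$. The reduced solution from $z_0=O(\delta)$ is therefore trapped, and it converges. ∎

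**Example (A Decision against the Centrality Projection).** Take the three-agent path with $\alpha=\gamma=1$, so that $v=w=(1,\sqrt2,1)/2$. Let $h=\lambda(1,-\sqrt2,1)$ and $\xi=zv+h$, with $z,\lambda\ge0$ not both zero. Then $\xi_1=\xi_3>0$ and $(M\xi)_2>0$, so

$$\langle w,(B\xi^2)^n\odot M\xi\rangle=z(\xi_1^2+\xi_2^2)^n+w_2(M\xi)_2\big[(2\xi_1^2+\xi_2^2)^n-(\xi_1^2+\xi_2^2)^n\big]>0.$$

By homogeneity, this is at least $c(z+\lambda)^{2n+1}$. Hence $\Pi(h)\le-2$ for a large fixed $\lambda$ and small $y$.

By the corollary, both $\beta=0$ and $\beta=-1$ lead every agent to a strong positive opinion. The first input has $\langle w,b\rangle=0$, and the second has $\langle w,b\rangle=-\rho_*\delta_*<-p$. So the projection $\langle w,b\rangle$ alone cannot determine the outcome uniformly over directions.

We last show that the sign conclusion of Theorem VI.3 does not extend to case (c).

**Proposition VI.4 (Failure of the Eigenvector Sign Pattern).** Start with the complete bipartite graph $K_{2,9}$, and call the two agents on its smaller side hubs. Add an agent $o$ adjacent to both hubs and to four of the other nine agents. In the original units of (1), let $d=\alpha=1$, $\gamma=-1$ and $\bar u\ge3/4$.

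The least eigenvalue of $A$ is simple, and its eigenvector $v$ has no zero entry. No nonzero solution of $x=\bar u\tanh((I-A)x)$ satisfies $v\odot x\ge0$ or $v\odot x\le0$. Hence, for small $\vartheta$, the cascades of Theorem VI.3(c) eventually have neither the signs of $v$ nor those of $-v$.

*Proof.* Let $V_4$ be the four non-hub neighbors of $o$, and let $V_5$ be the remaining five agents. Vectors summing to zero on each of the four classes (hubs, $V_4$, $V_5$, $\{o\}$) lie in the kernel of $A$. On vectors that are constant on each class, the characteristic polynomial is

$$\lambda^4-24\lambda^2-16\lambda+40.$$

Its signs at $-5,-4,0,2,6$ alternate. So the least eigenvalue $\lambda$ is simple and lies in $(-5,-4)$. Its eigenvector has class values proportional to

$$1,\qquad\frac{2\lambda+2}{\lambda^2-4},\qquad\frac2\lambda,\qquad\frac{2\lambda+8}{\lambda^2-4}.$$

Thus $v$ is positive at the hubs and negative elsewhere.

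Suppose a nonzero solution has $v\odot x\ge0$, and put $t_i=|x_i|/\bar u<1$. Each hub and each agent in $V_5$ has only neighbors of the opposite sign in $v$, and at least two of them lie among these seven agents. The hubs are adjacent to every non-hub, so $x\ne0$ forces all seven values $t_i$ to be positive. Their minimum $m$ satisfies $m\ge\tanh(9m/4)$. Since $\tanh(2.1375)>0.95$, concavity gives $m>0.95$.

For $j\in V_4$, it follows that $t_j\ge\tanh(\frac34(t_j+0.9))$. Since $\tanh(1.275)>0.8$, concavity gives $t_j>0.8$. The equation at $o$ now reads

$$t_o=\tanh\Big(\bar u\Big(t_o+\sum_{\text{hubs}}t_i-\sum_{j\in V_4}t_j\Big)\Big)<\tanh\big(\bar u(3-3.2)\big)<0,$$

a contradiction. The case $v\odot x\le0$ follows by symmetry. The compact set $\mathcal X$ is therefore at positive distance from both closed orthants, which proves the last claim. ∎

In this example $u_c>1/6$, so it includes the value $\bar u=u_c+0.6$ used in [1, Fig. 2]. In the regime of Theorem VI.3, the sign prediction observed numerically in [1] thus holds for balanced networks and for narrow attention ranges, but it fails in general.

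Several cases remain open. We do not treat a repeated leading eigenvalue. For unbalanced directed networks, and for unbalanced undirected networks with fast attention over a wide range, Theorem V.2 locates the saddle-node under the Assumption, but we do not prove that a cascade follows. In cases (b) and (c) we prove confinement near strongly opinionated states rather than convergence, and individual agents may remain neutral.

## References

[1] A. Bizyaeva, T. Sorochkin, A. Franci, and N. E. Leonard, "Control of agreement and disagreement cascades with distributed inputs," *Proc. IEEE CDC*, pp. 4994–4999, 2021. Numbering follows arXiv:2103.14764, March 2021.

[2] A. Bizyaeva, A. Franci, and N. E. Leonard, "Nonlinear opinion dynamics with tunable sensitivity," *IEEE Trans. Autom. Control*, vol. 68, pp. 1415–1430, 2023.

[3] A. Franci, A. Bizyaeva, S. Park, and N. E. Leonard, "Analysis and control of agreement and disagreement opinion cascades," *Swarm Intell.*, vol. 15, pp. 47–82, 2021.

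[4] C. Cathcart, I. X. Belaustegui, A. Franci, and N. E. Leonard, "Spiking nonlinear opinion dynamics (S-NOD) for agile decision-making," arXiv:2409.12317, 2024.

[5] R. Moreno-Morton, A. Bizyaeva, N. E. Leonard, and A. Franci, "Fast-and-flexible decision-making with modulatory interactions," arXiv:2410.00798, 2024.

[6] I. X. Belaustegui, H. Sinhmar, L.-W. Kong, A. M. Hein, and N. E. Leonard, "A continuous-time and state-space relaxation of the linear threshold model with nonlinear opinion dynamics," arXiv:2603.29214, 2026.

[7] M. Boudourides, "Collective hysteresis and multistability in threshold networks," arXiv:2609.10580, 2026.

[8] F. Avram, "Threshold networks: Global convergence, arbitrary multistability, and cusp bifurcations," arXiv:2611.41786, 2026.

[9] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Autom. Control*, vol. 58, pp. 935–946, 2013.

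[10] R. Gray, A. Franci, V. Srivastava, and N. E. Leonard, "Multiagent decision-making dynamics inspired by honeybees," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[11] A. Fontan and C. Altafini, "Multiequilibria analysis for a class of collective decision-making networked systems," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[12] H. L. Smith, *Monotone Dynamical Systems*. American Mathematical Society, 1995.

[13] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, pp. 53–98, 1979.

[14] C. K. R. T. Jones, "Geometric singular perturbation theory," in *Dynamical Systems*, Lecture Notes in Mathematics 1609. Springer, 1995.

[15] H. Amann, "Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces," *SIAM Rev.*, vol. 18, pp. 620–709, 1976.

[16] M. G. Crandall and P. H. Rabinowitz, "Some continuation and variational methods for positive solutions of nonlinear elliptic eigenvalue problems," *Arch. Ration. Mech. Anal.*, vol. 58, pp. 207–218, 1975.

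[17] J. J. Hopfield, "Neurons with graded response have collective computational properties like those of two-state neurons," *Proc. Natl. Acad. Sci. USA*, vol. 81, pp. 3088–3092, 1984.
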